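# Gaussian inference about extreme expectiles at nearly parametric rates for heavy tails with power-logarithmic expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectiles are coherent and elicitable risk measures, and their use at extreme levels calls for reliable confidence intervals. The Gaussian intervals of Daouia, Stupfler and Usseglio-Carleve (2023) are justified under two bias conditions, which keep their relative width above $n^{-1/3}$. This article constructs new intervals for independent, identically distributed observations with finite mean and tail index in $(0,1)$. They have asymptotically exact coverage under the hypotheses of those authors, as well as under weaker ones, and they cover simultaneously at all levels beyond an extreme target. Suppose further that the log-quantile function has a complete asymptotic expansion in powers and logarithms, possibly divergent and with unknown exponents, and that the left tail has a moment of a specified order below two. Then, at level $1-1/n$ and for any prescribed $\varepsilon>0$, asymptotically exact coverage is obtained with relative width $\mathrm O_{\mathbb P}(n^{-1/2+\varepsilon})$, with no bias condition left to check. For confidence levels above one half, a lower bound shows that $\varepsilon$ cannot be replaced by $\mathrm o(1)$ in this class, and that the rate obtained for finite expansions with a remainder of given order is optimal. All results are asymptotic and pointwise in the distribution.

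**Keywords:** Asymptotic normality, Bias correction, Confidence bands, Expectiles, Extreme values, Optimal rates

## 1 Introduction

Insurers and financial institutions must assess losses so large that few or none of them appear in their records. Expectiles are attractive for this task because they are both coherent and elicitable (Bellini et al., 2014; Ziegel, 2016). The expectile $\xi_\tau$ of an integrable loss $Y$ at level $\tau\in(0,1)$ was defined by Newey and Powell (1987) through asymmetric least squares. It is the unique solution $x$ of

$$(2\tau-1)\,\mathbb E(Y-x)_+=(1-\tau)(x-\mathbb E(Y)).\tag{1.1}$$

Daouia et al. (2018) estimated extreme expectiles of heavy-tailed distributions by extrapolating either a sample expectile or a sample quantile. Padoan and Stupfler (2022) proposed corrected confidence regions, and Girard et al. (2022) introduced bias-reduced estimators. Daouia, Stupfler and Usseglio-Carleve (2023), henceforth DSU, corrected the variances of these estimators. Their Theorems 1 and 2 show that the resulting intervals have asymptotically exact coverage.

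These theorems restrict the effective sample size $k$. Let $\gamma$ be the tail index, $\rho$ the second-order parameter and $\theta=\min(\gamma,|\rho|)$. The conditions of DSU, like those of Girard et al. (2022), force $k=\mathrm O(n^{2\theta/(1+2\theta)})$. The relative width of the intervals at level $1-1/n$ is therefore at least of order

$$n^{-\theta/(1+2\theta)}\log n.\tag{1.2}$$

For a Fréchet distribution with $\gamma=0.1$, one of the test cases of DSU, this is $n^{-1/12}\log n$. Moreover, whether a given $k$ is allowed depends on unknown parameters.

The contribution of this article is to lift these restrictions. Throughout, the data are independent and identically distributed, with finite mean and $0<\gamma<1$.

- Theorem 1 gives asymptotically exact intervals after the removal of any finite number of power-logarithmic bias terms. It requires preliminary estimates of their exponents and multiplicities, a negligible remainder, a target above the threshold and a mild condition on the sample mean. The hypotheses of either theorem of DSU are sufficient. At extreme levels the intervals form a simultaneous band, with no upper limit on the level.
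- Theorem 2 makes the procedure automatic when $n(1-\tau)$ is bounded and the left tail has a moment of order $\max\{1,2/(1+2\gamma)\}$. If the tail has a complete expansion, then for prescribed $\varepsilon>0$ every $k\to\infty$ with $k\le n^{1-\varepsilon}$ is allowed, and (1.2) can be replaced by $n^{-1/2+\varepsilon}$. This covers every distribution in the simulation study of DSU.
- Theorem 3 shows that, at confidence levels above $1/2$, the rates in Theorem 2 cannot be improved over the corresponding classes.

The method builds on earlier ideas. Regression of log-spacings on a model for the departure from a Pareto tail is due to Feuerverger and Hall (1999) and Beirlant et al. (1999); see Matthys and Beirlant (2003) for extreme quantiles. The closest recent work is Zhou (2026), who obtains confidence sets for $\gamma$ by projecting out a given number of powers whose exponents are multiples of one unknown $\rho$. That article also uses the Müntz distance formula and, in the one-term case, a derivative regressor, a device in the spirit of Neyman (1959). Both appear below. Its sets are uniformly valid but possibly conservative. Our guarantees are pointwise. They are, on the other hand, asymptotically exact, they concern expectiles, and they allow an unknown number of unrelated exponents with logarithmic factors. We report no simulations and make no claim about small samples.

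Section 2 describes the framework. Sections 3 and 4 construct the intervals and their automatic version, and Section 5 gives the lower bound. Appendix A describes the preliminary estimators and Appendix B contains the proofs.

## 2 Statistical framework and inferential problem

Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with order statistics $Y_{1,n}\le\dots\le Y_{n,n}$ and sample mean $\overline Y_n$. Let $F$, $\overline F=1-F$ and $q_\tau$ be the distribution, survival and quantile functions of $Y$, and let $\mu=\mathbb E(Y)$. For integers $k=k_n\to\infty$ with $k/n\to0$, write

$$\kappa=k/n,\qquad L_n(\tau)=\log\frac{\kappa}{1-\tau}.$$

We measure the relative width of an interval $J\subset(0,\infty)$ by $w(J)=\log(\sup J/\inf J)$.

DSU assume the second-order condition $\mathcal C_2(\gamma,\rho,A)$, namely

$$\lim_{t\to\infty}\frac1{A(1/\overline F(t))}\left(\frac{\overline F(ty)}{\overline F(t)}-y^{-1/\gamma}\right)=y^{-1/\gamma}\frac{y^{\rho/\gamma}-1}{\gamma\rho},\qquad y>0,$$

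with $\rho<0$ and $A(t)=b\gamma t^\rho$, $b\ne0$. They take consistent estimators $\overline b$ and $\overline\rho$ with $(\overline\rho-\rho)\log n=\mathrm o_{\mathbb P}(1)$. For a target level $\tau_n'$, they require

$$\sqrt k\,A(n/k)\to0,\qquad \sqrt k/q_{1-\kappa}\to\lambda\in\mathbb R,\tag{2.1}$$

$$L_n(\tau_n')\to\infty,\qquad L_n(\tau_n')/\sqrt k\to0.\tag{2.2}$$

Their Theorem 1 treats the interval based on sample expectiles, for $\gamma<1/2$ and $\mathbb E|\min(Y,0)|^{2+\delta}<\infty$. Their Theorem 2 treats the quantile-based interval, for $\gamma<1$ and $\mathbb E|\min(Y,0)|<\infty$. Both intervals have relative width of exact order $L_n(\tau_n')/\sqrt k$, which with (2.1) gives (1.2).

We work with the log-quantile function $Q(s)=\log q_{1-s}$, defined for small $s>0$, and with the following condition.

$\mathcal E(\gamma,\mathbf r,\boldsymbol\nu,R)$ There are $\gamma\in(0,1)$, $c_0\in\mathbb R$, an integer $d\ge0$, exponents $0<r_1<\dots<r_d$ and nonzero polynomials $P_j$ of degrees $\nu_j-1$ such that

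$$Q(s)=-\gamma\log s+c_0+\sum_{j=1}^ds^{r_j}P_j(\log s)+R(s),\qquad R(s)\to0\text{ as }s\downarrow0.\tag{2.3}$$

Set $R^*(s)=\sup_{0<v\le s}|R(v)|$ and $\nu^*=\max(1,\nu_1,\dots,\nu_d)$. No smoothness is required of $R$. A given distribution may satisfy the condition with several values of $d$, since terms can be moved into the remainder.

The model of DSU is a special case. Indeed, let $h(t)=Q(1/t)-\gamma\log t$. By Theorem 2.3.9 in de Haan and Ferreira (2006), condition $\mathcal C_2(\gamma,\rho,A)$ gives $\{h(tx)-h(t)\}/A(t)\to(x^\rho-1)/\rho$. By Theorem B.2.2 therein, $h$ then has a finite limit $c_0$, and $h(t)-c_0\sim A(t)/\rho$. Hence

$$Q(s)=-\gamma\log s+c_0+(b\gamma/\rho)s^{|\rho|}+\mathrm o(s^{|\rho|}).\tag{2.4}$$

## 3 Bias-reduced and variance-corrected regression-based inference

Suppose that we have preliminary estimators $(\overline d,\overline{\boldsymbol\nu},\overline{\mathbf r})$ and a positive sequence $h_n$ such that

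$$\mathbb P\big(\overline d=d,\ \overline{\boldsymbol\nu}=\boldsymbol\nu,\ |\overline{\mathbf r}-\mathbf r|_\infty\le h_n\big)\to1,\qquad h_n(\log n)^{\nu^*-1}\to0.\tag{3.1}$$

Appendix A provides such estimators. For an expansion with $d=0$ one may simply take $\overline d=0$. For (2.4), the assumption of DSU on $\overline\rho$ gives (3.1) with $\overline d=\overline\nu_1=1$, $\overline r_1=-\overline\rho$ and $h_n=1/\log n$.

Gather the scaled log-spacings in the step function

$$Z_n(u)=i\log\frac{Y_{n-i+1,n}}{Y_{n-i,n}},\qquad \frac{i-1}k<u\le\frac ik,\quad1\le i\le k.$$

Let $\boldsymbol\phi_{\mathbf t}(u)$ be the column vector whose first entry is $1$ and whose other entries are $u^{t_j}(\log u)^l$, for $1\le j\le\overline d$ and $0\le l\le\overline\nu_j$. For each exponent, this includes one more power of the logarithm than (2.3) suggests. The extra regressor absorbs the first-order effect of an error in $t_j$, and its coefficient measures that error.

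The least squares coefficients of $Z_n$ are

$$\widehat{\mathbf a}(\mathbf t)=\mathbf G_{\mathbf t}^{-1}\int_0^1\boldsymbol\phi_{\mathbf t}(u)Z_n(u)\,du,\qquad\text{where }\mathbf G_{\mathbf t}=\int_0^1\boldsymbol\phi_{\mathbf t}(u)\boldsymbol\phi_{\mathbf t}(u)^\top du.$$

Write $\widehat a_{j,l}(\mathbf t)$ for the coefficient of $u^{t_j}(\log u)^l$. We refine the exponents by making the extra coefficients as small as possible:

$$\widehat{\mathbf r}\in\underset{|\mathbf t-\overline{\mathbf r}|_\infty\le h_n}{\arg\min}\ \sum_{j=1}^{\overline d}|\widehat a_{j,\overline\nu_j}(\mathbf t)|.\tag{3.2}$$

Put $\widehat g=\widehat{\mathbf a}(\widehat{\mathbf r})^\top\boldsymbol\phi_{\widehat{\mathbf r}}$. The tail index and the log-quantile function are estimated by

$$\widehat\gamma=\widehat g(0),\qquad\widehat Q(s)=\log Y_{n-k,n}+\int_{s/\kappa}^1\widehat g(u)\frac{du}u,\quad0<s\le\kappa.$$

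We then insert the fitted tail in the exact equation (1.1), which avoids the bias caused by treating expectiles as proportional to quantiles. For $\tau>1/2$, let $\widehat\xi_\tau$ be the solution $x$ of

$$(2\tau-1)\int_0^\kappa\big(e^{\widehat Q(s)}-x\big)_+ds=(1-\tau)(x-\overline Y_n).\tag{3.3}$$

When $0<\widehat\gamma<1$, the left-hand side is finite, continuous and nonincreasing in $x$, so there is exactly one solution.

To estimate the variance, set $\widehat x_\tau=(1/\widehat\gamma-1)(1-\tau)/\kappa$ and

$$\widehat{\mathbf v}_\tau=\int_0^1\boldsymbol\phi_{\widehat{\mathbf r}}(u)\min(1,u/\widehat x_\tau)^{1-\widehat\gamma}\,\frac{du}u,\qquad
\widehat\sigma_\tau^2=\widehat\gamma^2\big(1+\widehat{\mathbf v}_\tau^\top\mathbf G_{\widehat{\mathbf r}}^{-1}\widehat{\mathbf v}_\tau\big).\tag{3.4}$$

With $z_{1-\alpha/2}$ the standard Gaussian quantile, the proposed interval is

$$\widehat I_\tau(\alpha)=\left[\widehat\xi_\tau\exp\left(\pm\frac{\widehat\sigma_\tau}{\sqrt k}z_{1-\alpha/2}\right)\right].$$

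Under our assumptions all these quantities are well defined with probability tending to one. They may be set arbitrarily otherwise, and any measurable minimizer may be used in (3.2).

**Theorem 1.** *Assume that $\mathbb E|\min(Y,0)|<\infty$, that condition $\mathcal E(\gamma,\mathbf r,\boldsymbol\nu,R)$ holds and that (3.1) is satisfied. Let $k\to\infty$, $k/n\to0$ and $\sqrt k\,R^*(2k/n)\to0$. Let $\tau_n'<1$ be such that*

$$\limsup_{n\to\infty}\,(\gamma^{-1}-1)\frac{n(1-\tau_n')}k<1\qquad\text{and}\qquad\frac{\sqrt k\,(\overline Y_n-\mu)}{q_{\tau_n'}}\xrightarrow{\mathbb P}0.\tag{3.5}$$

*Then, for every $\alpha\in(0,1)$:*

*(i) $\sqrt k\,\log(\widehat\xi_{\tau_n'}/\xi_{\tau_n'})/\widehat\sigma_{\tau_n'}\xrightarrow d\mathcal N(0,1)$, and so $\mathbb P(\xi_{\tau_n'}\in\widehat I_{\tau_n'}(\alpha))\to1-\alpha$.*

*(ii) If moreover $n(1-\tau_n')/k\to0$, then*

$$\mathbb P\big(\xi_\tau\in\widehat I_\tau(\alpha)\text{ for all }\tau\in[\tau_n',1)\big)\to1-\alpha,$$

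*and, uniformly in $\tau\in[\tau_n',1)$,*

$$w(\widehat I_\tau(\alpha))=2z_{1-\alpha/2}\,\gamma V\,\frac{L_n(\tau)}{\sqrt k}(1+\mathrm o_{\mathbb P}(1)),\qquad V=\prod_{j=1}^d\Big(1+\frac1{r_j}\Big)^{\nu_j+1}.$$

*The second condition in (3.5) holds if $\sqrt k/q_{\tau_n'}=\mathrm O(1)$. It also holds, for every $k\le n$, if $n(1-\tau_n')=\mathrm O(1)$ and*

$$\mathbb E|\min(Y,0)|^{a(\gamma)}<\infty,\qquad a(\gamma)=\max\{1,2/(1+2\gamma)\}.\tag{3.6}$$

The first condition in (3.5) only asks that the target expectile lie above the threshold $q_{1-\kappa}$ by a fixed factor. Part (i) needs neither condition in (2.2).

Under the hypotheses of either theorem of DSU, Theorem 1 applies with $d=0$, by (2.1) and (2.4). In that case $\widehat\gamma$ is the Hill estimator, $V=1$ and

$$\widehat\sigma_\tau^2=\widehat\gamma^2\left\{1+\Big(L_n(\tau)+\frac1{1-\widehat\gamma}-\log(1/\widehat\gamma-1)\Big)^2\right\}.$$

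Up to normalization, this is the corrected variance in Equation (B15) of DSU. The interval then has the same first-order width as their quantile-based one.

In the same model one may also take $d=1$, which allows $\sqrt k\,A(n/k)=\mathrm O(1)$. Then $\gamma^2V^2=\gamma^2\{(1-\rho)/\rho\}^4$, the variance found by Feuerverger and Hall (1999) for the tail index. Under (3.6), the relative width at level $1-1/n$ can be made of order $n^{-|\rho|/(1+2|\rho|)}\log n$. This improves on (1.2) by a power of $n$ whenever $\gamma<|\rho|$, without any further assumption on the right tail.

## 4 Automatic inference at nearly parametric rates

Standard heavy-tailed models satisfy (2.3) to every order, and this permits much larger values of $k$. We use the following classes.

- For $0<D<\infty$, the class $\mathcal F(D)$ consists of the distributions satisfying (3.6) and (2.3) with all $r_j<D$ and $R(s)=\mathrm o(s^D)$.
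- The class $\mathcal F(\infty)$ consists of the distributions satisfying (3.6) which, for every $D>0$, have an expansion (2.3) with $R(s)=\mathrm O(s^D)$.

In both cases the number of terms, the exponents and the polynomials are unknown. In $\mathcal F(\infty)$ the full series need not converge.

By Lemma 1 in Appendix B, a distribution satisfying (3.6) belongs to $\mathcal F(\infty)$ as soon as there are $K>0$ and $\gamma\in(0,1)$ such that, for every $B>0$,

$$\overline F(y)=Ky^{-1/\gamma}\Big\{1+\sum_jy^{-\lambda_j}\Pi_j(\log y)+\mathrm O(y^{-B})\Big\},\qquad y\to\infty.\tag{4.1}$$

Here the sum is finite and may depend on $B$, the $\lambda_j$ are positive and the $\Pi_j$ are polynomials.

Expanding the densities at infinity shows that $\mathcal F(\infty)$ contains the Pareto, Hall-Weiss, Burr, Dagum, Fréchet, Generalized Pareto, Fisher, inverse Gamma, Davis, Slash and Student distributions with $\gamma<1$. These are all the distributions with a finite mean in Table C2 of DSU. Property (4.1) is preserved by location shifts and finite mixtures, which typically create unrelated exponents. It also holds for symmetric stable laws of index in $(1,2)$, whose tail series diverge (Zolotarev, 1986, Section 2.5).

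In the next result, $\widehat I_\tau(\alpha)$ is computed with the preliminary estimators of Appendix A. Their only input besides the data is a number $D\in(0,\infty)$.

**Theorem 2.** *Let $k\to\infty$ and $n(1-\tau_n')=\mathrm O(1)$. Suppose that either*

*(a) $F\in\mathcal F(D)$ and $k=\mathrm O(n^{2D/(1+2D)})$, or*

*(b) $F\in\mathcal F(\infty)$, $k\le n^{1-\varepsilon}$ for a given $\varepsilon\in(0,1)$, and $D=1/(2\varepsilon)$.*

*Then conclusions (i) and (ii) of Theorem 1 hold, with $V$ computed from the exponents smaller than $D$. In particular, asymptotically exact coverage is obtained with*

$$w(\widehat I_{\tau_n'}(\alpha))=\mathrm O_{\mathbb P}\Big(n^{-D/(1+2D)}\log\frac1{1-\tau_n'}\Big)$$

*in case (a) when $k=\lfloor n^{2D/(1+2D)}\rfloor$, and with $w(\widehat I_{1-1/n}(\alpha))=\mathrm O_{\mathbb P}(n^{-1/2+\varepsilon})$ in case (b) when $k=\lfloor n^{1-\varepsilon}\rfloor$.*

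In case (b) the choice of $k$ involves no unknown quantity. For example, $k=\lfloor n^{0.9}\rfloor$ and $D=5$ give asymptotically exact intervals of relative width of order $n^{-0.45}\log n$ at level $1-1/n$, for every distribution listed above. The constant $V$ grows with the number of terms removed and can be very large, so the gain in rate may require large samples to be visible.

## 5 Optimality of the rates

The following lower bound asks for coverage only in the pointwise sense used by DSU and in Theorem 2.

**Theorem 3.** *Let $D\in(0,\infty]$, $\alpha\in(0,1/2)$ and $n(1-\tau_n')=\mathrm O(1)$. Let $J_n\subset(0,\infty)$ be intervals computed from $Y_1,\dots,Y_n$ such that*

$$\liminf_{n\to\infty}\mathbb P_F(\xi_{\tau_n'}\in J_n)\ge1-\alpha\qquad\text{for every }F\in\mathcal F(D).$$

*Then there are a distribution $F\in\mathcal F(D)$, exactly Pareto beyond some point, a constant $c>0$ and a number $D'\in(0,\infty)$, equal to $D$ when $D<\infty$, such that*

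$$\liminf_{n\to\infty}\mathbb P_F\Big(w(J_n)\ge c\,n^{-D'/(1+2D')}\log\frac1{1-\tau_n'}\Big)>0.$$

For finite $D$ this matches case (a) of Theorem 2, including the logarithmic factor. For $D=\infty$ and $\tau_n'=1-1/n$, it shows that no interval valid on $\mathcal F(\infty)$ has relative width $n^{-1/2+\mathrm o_{\mathbb P}(1)}$ throughout that class. Thus every exponent below $1/2$ is attainable, but no single procedure attains them all.

## Appendix A Estimation of the higher-order parameters

Along a geometric grid, the sum in (2.3) satisfies a linear recurrence whose characteristic roots reveal the exponents. We estimate this recurrence by a thresholded version of the classical method of Prony. Fix $D\in(0,\infty)$ and put

$$h_n=e^{-(\log n)^{1/4}},\qquad k_0=\lceil ne^{-\sqrt{\log n}}\rceil,\qquad\kappa_0=k_0/n,\qquad N=\lceil\log\log n\rceil.$$

For $n$ large enough, define $T_l=\log Y_{n-2^lk_0+1,n}$ for $0\le l\le2N+2$, and $\Delta_l=T_{l+2}-2T_{l+1}+T_l$. Call a real polynomial $\pi(X)=\sum_{i=0}^N\pi_iX^i$ *admissible* if

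$$\sum_{i=0}^N|\pi_i|=1\qquad\text{and}\qquad\max_{0\le l\le N}\Big|\sum_{i=0}^N\pi_i\Delta_{l+i}\Big|\le\kappa_0^D/h_n.$$

Choose, measurably, an admissible polynomial of least degree. Sort the numbers $\log_2|z|$, where $z$ runs through its complex roots with multiplicity, and split them into groups at every gap larger than $h_n$. Let $\overline d$ be the number of groups, and let $\overline\nu_j$ and $\overline r_j$ be the size and the average of the $j$th group. If the polynomial is constant, or if the construction is undefined, set $\overline d=0$.

**Proposition 1.** *Suppose that condition $\mathcal E(\gamma,\mathbf r,\boldsymbol\nu,R)$ holds with all $r_j<D$ and $R(s)=\mathrm O(s^D|\log s|^B)$ for some $B\ge0$. Then these estimators satisfy (3.1).*

## Appendix B Theoretical results and proofs

### B.1 Auxiliary results

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. The first lemma passes from the survival function to the log-quantile function.

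**Lemma 1.** *If (4.1) holds for every $B>0$, then for every $D>0$ the function $Q$ has an expansion (2.3) with $R(s)=\mathrm O(s^D)$.*

*Proof.* Take $B=D/\gamma$ and write $q=q_{1-s}$. Since $\overline F(q)\le s\le\overline F(q-)$ and the explicit terms in (4.1) are continuous, (4.1) holds at $y=q$ with $s$ on its left-hand side. Therefore $\psi(s)=Q(s)-\gamma\log(K/s)$ tends to $0$ and satisfies $\psi(s)=\Theta_s(\psi(s))+\mathrm O(s^D)$, where

$$\Theta_s(z)=\gamma\log\Big\{1+\sum_j(s/K)^{\gamma\lambda_j}e^{-\lambda_jz}\,\Pi_j\big(z+\gamma\log(K/s)\big)\Big\}.$$

On $[-1,1]$ we have $|\Theta_s|+|\Theta_s'|=\mathrm O(s^c)$ for some $c>0$. The iterates $\psi_0=0$ and $\psi_{i+1}(s)=\Theta_s(\psi_i(s))$ thus satisfy $\psi-\psi_i=\mathrm O(s^{ic}+s^D)$. By induction and Taylor expansion of the exponential and the logarithm, each $\psi_i$ is, up to $\mathrm O(s^D)$, a finite linear combination of functions $s^r(\log s)^l$ with $r>0$. Take $i\ge D/c$. □

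For the next two lemmas we need some notation. Let $Q_0=Q-R$ be the explicit part of (2.3), regarded as a function on $(0,1]$. Put

$$g(s)=-sQ_0'(s)=\gamma-\sum_{j=1}^ds^{r_j}(r_jP_j+P_j')(\log s),\qquad g_n(u)=g(\kappa u).$$

Let $\eta=\min(r_1,1)/2$, or $\eta=1/2$ if $d=0$. Then $|g'(s)|\le Cs^{\eta-1}$ on $(0,1]$.

We may assume that $Y_{n-i+1,n}=q_{1-S_i}$, where $S_1<\dots<S_n$ are uniform order statistics. By the Rényi representation, the variables $E_i=i\log(S_{i+1}/S_i)$, $1\le i\le k$, are independent, standard exponential and independent of $S_{k+1}$. Set $W_n(u)=E_{\lceil ku\rceil}-1$.

Finally, let $\|f\|_*=\sup_{0\le x\le1}|\int_0^xf|$. For absolutely continuous $\phi$, integration by parts gives

$$\|\phi f\|_*\le\Big(\sup|\phi|+\int_0^1|\phi'|\Big)\|f\|_*.\tag{B1}$$

**Lemma 2.** *Assume condition $\mathcal E(\gamma,\mathbf r,\boldsymbol\nu,R)$, and let $k\to\infty$, $\kappa\to0$ and $\sqrt k\,R^*(2\kappa)\to0$. Then*

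$$\|W_n\|_*=\mathrm O_{\mathbb P}(k^{-1/2})\qquad\text{and}\qquad\|Z_n-g_n-\gamma W_n\|_*=\mathrm o_{\mathbb P}(k^{-1/2}).$$

*Proof.* The first statement follows from Kolmogorov's maximal inequality. For the second, work on the event $\{S_{k+1}\le2\kappa\}$, whose probability tends to one. By the mean value theorem, $i\{Q_0(S_i)-Q_0(S_{i+1})\}=E_ig(\widetilde S_i)$ for some $\widetilde S_i\in[S_i,S_{i+1}]$. With $i=\lceil ku\rceil$,

$$(Z_n-g_n-\gamma W_n)(u)=i\{R(S_i)-R(S_{i+1})\}+(g_n(u)-\gamma)W_n(u)+E_i\{g(\widetilde S_i)-g(\kappa u)\}.$$

The primitive of the first term is piecewise linear, and its value at $l/k$ is $k^{-1}\sum_{i\le l}\{R(S_i)-R(S_{l+1})\}$. The norm of this term is therefore at most $2R^*(2\kappa)$. By (B1), the norm of the second term is at most $C\kappa^\eta\|W_n\|_*$.

For the third term, the inequality $|z^\eta-1|\le|z-1|$, valid for $z\ge0$, gives

$$|g(s)-g(\kappa u)|\le C|s^\eta-(\kappa u)^\eta|\le C(\kappa u)^{\eta-1}|s-\kappa u|.$$

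Now $|\widetilde S_i-\kappa u|\le|S_i-\kappa u|+|S_{i+1}-\kappa u|$. This bound has $L^2(\mathbb P)$ norm at most $C\sqrt k/n$, because $\mathbb E(S_i)=i/(n+1)$ and $\operatorname{Var}(S_i)\le i/n^2$. By the Cauchy-Schwarz inequality, the expected absolute value of the third term is at most $C\kappa^\eta u^{\eta-1}k^{-1/2}$. Its integral over $(0,1)$ is $\mathrm o(k^{-1/2})$. □

The next lemma is the key step. It shows that, after the refinement (3.2), the error in the exponents leaves no bias at the scale $k^{-1/2}$, however large $\sqrt k\,\kappa^{r_j}$ may be.

**Lemma 3.** *Assume the conditions of Lemma 2 and (3.1). There are random variables $\zeta_n$ and random vectors $\mathbf B_n$, with first entry $B_{n,1}=\sqrt k(\widehat\gamma-\gamma)/\gamma$, such that*

$$(\zeta_n,\mathbf B_n)\xrightarrow d\mathcal N\big(\mathbf 0,\operatorname{diag}(1,\mathbf G_{\mathbf r}^{-1})\big)$$

*and, uniformly in $0<s\le\kappa$,*

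$$\sqrt k\{\widehat Q(s)-Q(s)\}=\gamma\zeta_n+\gamma\,\mathbf B_n^\top\int_{s/\kappa}^1\boldsymbol\phi_{\mathbf r}(u)\frac{du}u+\mathrm o_{\mathbb P}(1).\tag{B2}$$

*Proof.* Work on the event in (3.1). The set over which (3.2) minimizes then contains $\mathbf r$ and is contained in $\mathcal T_n=\{\mathbf t:|\mathbf t-\mathbf r|_\infty\le2h_n\}$. All bounds below are uniform in $\mathbf t\in\mathcal T_n$.

The entries of $\boldsymbol\phi_{\mathbf r}$ are linearly independent. Near $\mathbf r$, the entries of $\boldsymbol\phi_{\mathbf t}$ depend continuously on $\mathbf t$ in the norm $\sup|\phi|+\int|\phi'|$. In particular $\mathbf G_{\mathbf t}^{-1}$ exists and is continuous there. Lemma 2 and (B1) give

$$\sqrt k\,\mathbf G_{\mathbf t}^{-1}\int_0^1\boldsymbol\phi_{\mathbf t}(Z_n-g_n)=\gamma\mathbf B_n^0+\mathrm o_{\mathbb P}(1),\qquad\mathbf B_n^0=\sqrt k\,\mathbf G_{\mathbf r}^{-1}\int_0^1\boldsymbol\phi_{\mathbf r}W_n.\tag{B3}$$

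Since $\boldsymbol\phi_{\mathbf r}$ is continuous on $[0,1]$, the Lindeberg theorem yields $\mathbf B_n^0\xrightarrow d\mathcal N(\mathbf 0,\mathbf G_{\mathbf r}^{-1})$.

Next, write

$$g_n(u)=\gamma+\sum_ju^{r_j}P_{j,n}(\log u),\qquad P_{j,n}(x)=-\kappa^{r_j}(r_jP_j+P_j')(x+\log\kappa).$$

The polynomial $P_{j,n}$ has degree $\nu_j-1$ and leading coefficient $c_j\kappa^{r_j}$, where $c_j\ne0$ does not depend on $n$. All its coefficients are $\mathrm O(\kappa^{r_j}(\log n)^{\nu^*-1})$. Put $\delta_j=t_j-r_j$ and $M_n(\mathbf t)=\sum_j\kappa^{r_j}|\delta_j|$. Define the vector $\mathbf a_n(\mathbf t)$ by

$$\mathbf a_n(\mathbf t)^\top\boldsymbol\phi_{\mathbf t}(u)=\gamma+\sum_ju^{t_j}(1-\delta_j\log u)P_{j,n}(\log u).$$

Its first entry is $\gamma$, and its $(j,\nu_j)$ entry is $-c_j\kappa^{r_j}\delta_j$. Taylor's formula in the exponent gives

$$|u^{r_j}-u^{t_j}(1-\delta_j\log u)|\le\delta_j^2\,u^{r_j-2h_n}(\log u)^2.$$

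Consequently, by (3.1),

$$|g_n(u)-\mathbf a_n(\mathbf t)^\top\boldsymbol\phi_{\mathbf t}(u)|\le Ch_n(\log n)^{\nu^*-1}M_n(\mathbf t)\,u^\eta=\mathrm o(1)M_n(\mathbf t)\,u^\eta.\tag{B4}$$

Combining (B3) and (B4), we obtain

$$\widehat{\mathbf a}(\mathbf t)=\mathbf a_n(\mathbf t)+k^{-1/2}\{\gamma\mathbf B_n^0+\mathrm o_{\mathbb P}(1)\}+\mathrm o(1)M_n(\mathbf t).\tag{B5}$$

The criterion in (3.2) is therefore at least $cM_n(\mathbf t)-\mathrm O_{\mathbb P}(k^{-1/2})$, while its value at $\mathbf r$ is $\mathrm O_{\mathbb P}(k^{-1/2})$. It follows that $M_n(\widehat{\mathbf r})=\mathrm O_{\mathbb P}(k^{-1/2})$. This is trivially true when $d=0$.

Set $\mathbf B_n=\sqrt k\{\widehat{\mathbf a}(\widehat{\mathbf r})-\mathbf a_n(\widehat{\mathbf r})\}/\gamma$. By (B5), $\mathbf B_n=\mathbf B_n^0+\mathrm o_{\mathbb P}(1)$. Using (B4) and the bound $|\boldsymbol\phi_{\widehat{\mathbf r}}(u)-\boldsymbol\phi_{\mathbf r}(u)|\le Ch_nu^\eta$, we find, uniformly in $u$,

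$$\sqrt k\{\widehat g(u)-g_n(u)\}=\gamma\mathbf B_n^\top\boldsymbol\phi_{\mathbf r}(u)+\mathrm o_{\mathbb P}(1)\,u^\eta.\tag{B6}$$

Finally, let $\zeta_n=-\sqrt k\log(S_{k+1}/\kappa)$. This variable is asymptotically standard Gaussian and independent of $\mathbf B_n^0$. We have

$$\widehat Q(s)-Q(s)=Q_0(S_{k+1})-Q_0(\kappa)+\int_{s/\kappa}^1(\widehat g-g_n)(u)\frac{du}u+R(S_{k+1})-R(s).$$

Since $g(0+)=\gamma$, the first difference is $k^{-1/2}\{\gamma\zeta_n+\mathrm o_{\mathbb P}(1)\}$. The terms in $R$ are uniformly $\mathrm o_{\mathbb P}(k^{-1/2})$. Inserting (B6) proves (B2). □

Our last lemma linearizes the expectile equation. It does not require the perturbed expectile to be close to the true one, which is why Theorem 1 places no upper limit on the level.

**Lemma 4.** *Assume condition $\mathcal E(\gamma,\mathbf r,\boldsymbol\nu,R)$ and $\mathbb E|Y|<\infty$. Let $\kappa=\kappa_n$ and $e_n$ be positive sequences tending to $0$, and let $x_0\in(0,1)$. Consider $p>0$ with $\beta:=(\gamma^{-1}-1)p\le x_0\kappa$, real numbers $\delta$ and $\widetilde\mu$, and a measurable function $\widetilde Q$ such that*

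$$|\delta|\le e_n,\qquad|\widetilde\mu-\mu|\le1,\qquad\sup_{0<s\le\kappa}|\widetilde Q(s)-Q(s)-\delta\log(\kappa/s)|\le e_n.$$

*Let $\widetilde\xi$ solve (3.3) with $(1-p,\widetilde Q,\widetilde\mu)$ in place of $(\tau,\widehat Q,\overline Y_n)$. Then, uniformly over these choices,*

$$\log\frac{\widetilde\xi}{\xi_{1-p}}=\Lambda+\mathrm o(e_n)+\mathrm O(p^\gamma|\widetilde\mu-\mu|),\qquad\Lambda=(1-\gamma)\int_0^1(\widetilde Q-Q)(\beta v)\,v^{-\gamma}dv.$$

*Proof.* It is enough to treat an arbitrary sequence of such choices. Write $\xi=\xi_{1-p}$ and, for $x>0$,

$$H(x)=\int_0^\kappa(e^{Q(s)}/x-1)_+ds,\qquad\widetilde H(x)=\int_0^\kappa(e^{\widetilde Q(s)}/x-1)_+ds.$$

For a regularly varying tail with $\gamma<1$ and a finite mean, $\xi\sim(\gamma^{-1}-1)^{-\gamma}q_{1-p}$ as $p\to0$ (Bellini et al., 2014). Thus $\xi\sim e^{c_0}\beta^{-\gamma}$, and

$$y(v):=e^{Q(\beta v)}/\xi=v^{-\gamma}(1+\mathrm o(1))\qquad\text{uniformly in }0<v\le\kappa/\beta.$$

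Taking $v=\kappa/\beta\ge1/x_0$ shows that $\xi>q_{1-\kappa}$ eventually. Equation (1.1) then reads

$$H(\xi)=\frac p{1-2p}\Big(1-\frac\mu\xi\Big)\sim p.\tag{B7}$$

Note that $\Lambda=\delta\log(\kappa/\beta)+\mathrm O(e_n)$. Hence $\vartheta(v)=(\widetilde Q-Q)(\beta v)-\Lambda$ satisfies

$$|\vartheta(v)|\le Ce_n(1+|\log v|),\qquad\int_0^1\vartheta(v)v^{-\gamma}dv=0.$$

Moreover,

$$\widetilde H(\xi e^\Lambda)-H(\xi)=\beta\int_0^{\kappa/\beta}\big\{(y(v)e^{\vartheta(v)}-1)_+-(y(v)-1)_+\big\}dv.$$

For large $n$ the integrand vanishes on $v\ge2$, and elsewhere its absolute value is at most $Ce_nv^{-(1+\gamma)/2}(1+|\log v|)$. For fixed $v<1$ it equals $v^{-\gamma}\vartheta(v)+\mathrm o(e_n)$. For fixed $v>1$ it is eventually zero. Subtract $v^{-\gamma}\vartheta(v)\mathbb 1\{v<1\}$, divide by $e_n$ and apply dominated convergence. With (B7), this gives

$$\log\{\widetilde H(\xi e^\Lambda)/H(\xi)\}=\mathrm o(e_n).\tag{B8}$$

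We next bound $\widetilde\xi$ from below. For large $n$ we have $e^{\widetilde Q(s)}\ge c\beta^{-\gamma/2}$ on $(0,\beta]$. At $x=c'\beta^{-\gamma/2}$, with $c'>0$ small enough, the left-hand side of the equation for $\widetilde\xi$ therefore exceeds its right-hand side. Hence $\widetilde\xi\ge c'\beta^{-\gamma/2}$. That equation and (B7) now give

$$\left|\log\frac{\widetilde H(\widetilde\xi)}{H(\xi)}\right|=\left|\log\frac{1-\widetilde\mu/\widetilde\xi}{1-\mu/\xi}\right|\le Cp^\gamma|\widetilde\mu-\mu|+Cp^{\gamma/2}|\log(\widetilde\xi/\xi)|.\tag{B9}$$

Since $x\widetilde H(x)$ is nonincreasing, $|\log(x/x')|\le|\log\{\widetilde H(x)/\widetilde H(x')\}|$ whenever both values of $\widetilde H$ are positive. Apply this to $x=\widetilde\xi$ and $x'=\xi e^\Lambda$. By (B8) and (B9), the quantity $\omega=|\log(\widetilde\xi/\xi)-\Lambda|$ satisfies

$$\omega\le\mathrm o(e_n)+Cp^\gamma|\widetilde\mu-\mu|+Cp^{\gamma/2}(\omega+|\Lambda|).$$

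Here $p^{\gamma/2}\to0$ and $p^{\gamma/2}|\Lambda|\le Ce_np^{\gamma/2}\log(1/p)=\mathrm o(e_n)$. The result follows. □

### B.2 Proofs of the main results

*Proof of Theorem 1.* Define $x_\tau$, $\mathbf v_\tau$ and $\sigma_\tau$ as in (3.4), with $(\gamma,\mathbf r)$ in place of $(\widehat\gamma,\widehat{\mathbf r})$. By (3.5), there is $x_0<1$ such that $x_\tau\le x_0$ for all $\tau\ge\tau_n'$ and all large $n$.

The nonconstant entries of $\boldsymbol\phi_{\mathbf r}$ are integrable with respect to $du/u$. Lemma 3 thus gives

$$|\widehat\gamma-\gamma|+\sup_{0<s\le\kappa}|\widehat Q(s)-Q(s)-(\widehat\gamma-\gamma)\log(\kappa/s)|=\mathrm O_{\mathbb P}(k^{-1/2}).$$

So Lemma 4 applies with $\delta=\widehat\gamma-\gamma$, $\widetilde\mu=\overline Y_n$ and $e_n=C/\sqrt k$, on an event whose probability is eventually as close to one as we wish when $C$ is large. By (3.5), $(1-\tau)^\gamma|\overline Y_n-\mu|=\mathrm o_{\mathbb P}(k^{-1/2})$ uniformly in $\tau\ge\tau_n'$. Fubini's theorem gives

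$$(1-\gamma)\int_0^1v^{-\gamma}\int_{x_\tau v}^1\boldsymbol\phi_{\mathbf r}(u)\frac{du}u\,dv=\mathbf v_\tau.$$

Inserting (B2) in Lemma 4, we obtain

$$\sup_{\tau_n'\le\tau<1}\left|\sqrt k\log(\widehat\xi_\tau/\xi_\tau)-\gamma(\zeta_n+\mathbf B_n^\top\mathbf v_\tau)\right|=\mathrm o_{\mathbb P}(1).\tag{B10}$$

We turn to the variance estimator. The first entry of $\mathbf v_\tau$ is

$$L_n(\tau)+(1-\gamma)^{-1}-\log(\gamma^{-1}-1),$$

and the other entries are bounded uniformly in $n$ and $\tau$. With probability tending to one, $\widehat x_\tau<1$ for all $\tau\ge\tau_n'$, and the first entry of $\widehat{\mathbf v}_\tau$ is given by the same formula with $\widehat\gamma$.

For the other entries, write the weight in (3.4) as $\exp\{-(1-\gamma)(\log x-\log u)_+\}$. It is Lipschitz in $(\log x,\gamma)$, uniformly in $u$, when $\gamma$ ranges over a compact subset of $(0,1)$. The nonconstant entries of $\boldsymbol\phi_{\mathbf t}$ are continuous in $\mathbf t$ as elements of $L^1(du/u)$. Also $\widehat x_\tau/x_\tau$ does not depend on $\tau$ and tends to one in probability. Hence $\sup_\tau|\widehat{\mathbf v}_\tau-\mathbf v_\tau|=\mathrm o_{\mathbb P}(1)$. Since $\mathbf G_{\widehat{\mathbf r}}^{-1}$ converges in probability to a positive definite matrix,

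$$\sup_{\tau_n'\le\tau<1}|\widehat\sigma_\tau/\sigma_\tau-1|=\mathrm o_{\mathbb P}(1).\tag{B11}$$

(i) The deterministic vectors $\gamma(1,\mathbf v_{\tau_n'})/\sigma_{\tau_n'}$ have unit length for the quadratic form $\operatorname{diag}(1,\mathbf G_{\mathbf r}^{-1})$, and so are bounded. Along any subsequence on which they converge, Lemma 3 shows that $\gamma(\zeta_n+\mathbf B_n^\top\mathbf v_{\tau_n'})/\sigma_{\tau_n'}$ is asymptotically standard Gaussian. The same is then true along the whole sequence. Conclude by (B10), (B11) and $\sigma_\tau\ge\gamma$.

(ii) Now $\inf_{\tau\ge\tau_n'}L_n(\tau)\to\infty$. Thus $\mathbf v_\tau/L_n(\tau)\to(1,0,\dots,0)^\top$ and $\sigma_\tau^2/L_n(\tau)^2\to\gamma^2(\mathbf G_{\mathbf r}^{-1})_{11}$, uniformly in $\tau\ge\tau_n'$.

The number $(\mathbf G_{\mathbf r}^{-1})_{11}$ is the inverse of the squared $L^2(0,1)$ distance from $1$ to the span of the other entries of $\boldsymbol\phi_{\mathbf r}$. For distinct positive $\lambda_i$, the distance from $1$ to the span of the $u^{\lambda_i}$ is $\prod_i\lambda_i/(1+\lambda_i)$ (Borwein and Erdélyi, 1995, Section 4.2). Let $\nu_j+1$ of the $\lambda_i$ tend to each $r_j$. The divided differences of $\lambda\mapsto u^\lambda$ converge in $L^2(0,1)$ to the functions $u^{r_j}(\log u)^l/l!$, so $(\mathbf G_{\mathbf r}^{-1})_{11}=V^2$.

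With (B11), this proves the formula for the width. It also gives

$$\sup_{\tau_n'\le\tau<1}\left|\frac{\sqrt k}{\widehat\sigma_\tau}\log\frac{\widehat\xi_\tau}{\xi_\tau}-\frac{B_{n,1}}V\right|=\mathrm o_{\mathbb P}(1).$$

Simultaneous coverage follows because $B_{n,1}/V\xrightarrow d\mathcal N(0,1)$.

It remains to check the sufficient conditions for the second part of (3.5). The first follows from the law of large numbers. For the second, $n(1-\tau_n')=\mathrm O(1)$ implies $q_{\tau_n'}\ge cn^\gamma$. If $\gamma\ge1/2$, then $\sqrt k/q_{\tau_n'}$ is bounded. If $\gamma<1/2$, then $1<a(\gamma)<2<1/\gamma$, so $\mathbb E|Y|^{a(\gamma)}<\infty$. The Marcinkiewicz-Zygmund law of large numbers gives $\overline Y_n-\mu=\mathrm o(n^{1/a(\gamma)-1})=\mathrm o(n^{\gamma-1/2})$ almost surely, which is enough. □

*Proof of Proposition 1.* Clearly $h_n(\log n)^C\to0$ for every $C$. By Chebyshev's inequality and a union bound, with probability tending to one,

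$$|S_{2^lk_0}/(2^l\kappa_0)-1|\le n^{-1/3}\qquad\text{for all }0\le l\le2N+2.$$

We work on this event. The function $Q_0$ is Lipschitz in $\log s$. Furthermore $2^{2N+2}=\mathrm O((\log n)^2)$ and $n^{-1/3}=\mathrm o(\kappa_0^D)$. Hence $T_l=Q_0(2^l\kappa_0)+\mathrm O(\kappa_0^D(\log n)^C)$ uniformly in $l$. With $\ell_n=\log_2(1/\kappa_0)$, it follows that

$$\Delta_l=f(l-\ell_n)+\mathrm o(\kappa_0^D/h_n)\qquad\text{uniformly in }0\le l\le2N,\tag{B12}$$

where

$$f(x)=Q_0(2^{x+2})-2Q_0(2^{x+1})+Q_0(2^x)=\sum_{j=1}^d2^{r_jx}\widetilde P_j(x).$$

We use the last expression to define $f$ on all of $\mathbb R$. Each $\widetilde P_j$ is a polynomial of degree exactly $\nu_j-1$, because $2^{r_j}\ne1$.

Let $\mathsf S$ be the shift operator, $\mathsf Sf(x)=f(x+1)$. A polynomial $\pi$ satisfies $\pi(\mathsf S)f=0$ if and only if it is divisible by

$$\pi_*(X)=\prod_{j=1}^d(X-2^{r_j})^{\nu_j},$$

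which has degree $m=\sum_j\nu_j$. By (B12), the normalized version of $\pi_*$ is admissible for large $n$. The selected polynomial $\pi$ therefore has degree at most $m$. This settles the case $d=0$, so assume $d\ge1$.

Let $\mathcal X$ be the $m$-dimensional space spanned by the functions $2^{r_jx}x^l$ with $0\le l<\nu_j$. It is invariant under translations. Since confluent Vandermonde matrices are invertible, $\|\chi\|=\max_{0\le l<m}|\chi(l)|$ is a norm on $\mathcal X$. Admissibility and (B12) give, for large $n$,

$$\|(\pi(\mathsf S)f)(\cdot-\ell_n)\|\le2\kappa_0^D/h_n.$$

Translation by $\ell_n$ has operator norm at most $C\ell_n^m2^{r_d\ell_n}=C\ell_n^m\kappa_0^{-r_d}$ on $\mathcal X$. Since $r_d<D$ and $\log(1/h_n)=\mathrm o(\ell_n)$, we get, for large $n$,

$$\|\pi(\mathsf S)f\|\le\epsilon_n:=\kappa_0^{(D-r_d)/2}.$$

On polynomials of degree at most $m$, the linear map $\pi\mapsto\pi(\mathsf S)f$ does not depend on $n$ and has kernel $\mathbb R\pi_*$. Thus $\pi$ lies within $C\epsilon_n$ of $\mathbb R\pi_*$. As $\pi$ is normalized, it has degree exactly $m$, and its monic version lies within $C\epsilon_n$ of $\pi_*$.

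By Rouché's theorem, $\pi$ has exactly $\nu_j$ roots within $C\epsilon_n^{1/m}$ of $2^{r_j}$, for each $j$. Since $\epsilon_n^{1/m}=\mathrm o(h_n)$ and $h_n\to0$, the grouping rule recovers $d$ and $\boldsymbol\nu$, and $|\overline{\mathbf r}-\mathbf r|_\infty=\mathrm o(h_n)$. □

*Proof of Theorem 2.* In case (a), Proposition 1 applies directly, and $\sqrt k\,R^*(2\kappa)=\mathrm o(\sqrt k\,\kappa^D)=\mathrm o(1)$.

In case (b), take an expansion with remainder $\mathrm O(s^D)$ and move all terms with $r_j\ge D$ into the remainder. The new remainder is $\mathrm O(s^D|\log s|^B)$ for some $B$. Proposition 1 applies, and

$$\sqrt k\,R^*(2\kappa)\le Cn^{(1-\varepsilon)/2-\varepsilon D}(\log n)^B=Cn^{-\varepsilon/2}(\log n)^B\to0.$$

In both cases $k/n\to0$, $n(1-\tau_n')/k\to0$ and (3.6) holds. All the assumptions of Theorem 1(ii) are met, and the stated widths follow from its formula. □

*Proof of Theorem 3.* We change the tail index beyond a threshold, in the spirit of Hall and Welsh (1984). The change is repeated along a sparse sequence of sample sizes in order to obtain a single distribution at which coverage fails; compare the individual lower bounds in Györfi et al. (2002, Chapter 3).

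Suppose that the conclusion is false. Put $p_n=1-\tau_n'$. Let $D_j=D$ if $D<\infty$ and $D_j=j$ otherwise. We construct distributions $F_j$ on $[1,\infty)$ with log-quantile functions

$$Q^{(0)}(s)=\tfrac14\log(1/s),\qquad Q^{(j)}(s)=Q^{(j-1)}(s)+\delta_j\log_+(s_j/s),$$

where

$$s_j=n_j^{-1/(1+2D_j)},\qquad\delta_j=2^{-j-3}s_j^{D_j}.$$

The integers $n_j$ will be increasing and so large that $s_j<s_{j-1}/2$, with $s_0=1$. Each $F_j$ is then exactly Pareto beyond its quantile of level $1-s_j$, with index $\gamma_j\in[1/4,3/8]$. In particular $F_j\in\mathcal F(D)$.

Given $F_{j-1}$, regard $s_j$, $\delta_j$ and $F_j$ as functions of $n=n_j\to\infty$. The means of $F_j$ and $F_{j-1}$ differ by $\mathrm O(\delta_j)$, and $p_n/s_j\to0$. Apply Lemma 4 to $F_{j-1}$ with $\kappa=s_j$, $\delta=e_n=\delta_j$, $\widetilde Q=Q^{(j)}$ and $\widetilde\mu$ the mean of $F_j$. It gives

$$\log\{\widetilde\xi/\xi_{\tau_n'}(F_{j-1})\}=\delta_j\{\log(s_j/p_n)+\mathrm O(1)\}.$$

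So $\widetilde\xi$ eventually exceeds the common quantile of level $1-s_j$, and therefore equals $\xi_{\tau_n'}(F_j)$ by (1.1). Because $\log n\le\log(1/p_n)+\mathrm O(1)$, we obtain for large $n$

$$\log\frac{\xi_{\tau_n'}(F_j)}{\xi_{\tau_n'}(F_{j-1})}\ge w_{j,n}:=\frac{2^{-j-3}D_j}{1+2D_j}\,n^{-D_j/(1+2D_j)}\log\frac1{p_n}.\tag{B13}$$

As the conclusion is assumed false, $\liminf_n\mathbb P_{F_{j-1}}(w(J_n)\ge w_{j,n})=0$. We can thus choose $n=n_j$, arbitrarily large, such that (B13) holds and the event

$$\Omega_j=\{\xi_{\tau_n'}(F_{j-1})\in J_n,\ w(J_n)<w_{j,n}\}$$

has probability at least $1-\alpha-1/j$ under $F_{j-1}$. This completes the induction.

Let $F$ have log-quantile function $Q=\lim_jQ^{(j)}$. Then $Q(s)=-\gamma\log s+c_0+R(s)$, with

$$\gamma=\tfrac14+\sum_j\delta_j,\qquad c_0=\sum_j\delta_j\log s_j,\qquad R(s)=\sum_j\delta_j\log_+(s/s_j).$$

Fix a finite $D'\in(0,D]$. For small $s$, every $j$ with $s_j<s$ has $D_j\ge D'$. The inequality $\log x\le x^{D'}/D'$ then gives

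$$0\le R(s)\le\frac{s^{D'}}{D'}\sum_{j:\,s_j<s}2^{-j-3}=\mathrm o(s^{D'}).$$

Hence $F\in\mathcal F(D)$.

The distributions $F_i$ and $F_{i-1}$ differ only on a tail of mass $s_i$, where the log-excesses are exponential with means $\gamma_{i-1}+\delta_i$ and $\gamma_{i-1}$. The Kullback-Leibler divergence of $F_i$ from $F_{i-1}$ is therefore

$$s_i\{\delta_i/\gamma_{i-1}-\log(1+\delta_i/\gamma_{i-1})\}\le8s_i\delta_i^2=\frac{4^{-i}}{8n_i}.$$

By Pinsker's inequality, samples of any common size at most $n_i$ from these two distributions are within total variation distance $2^{-i-2}$. Also $F_i\to F$ in total variation, since the two agree outside a tail of mass $s_{i+1}$. Summing over $i\ge j$, samples of size $n_j$ from $F$ and from $F_{j-1}$ are within distance $2^{-j}$. Thus

$$\mathbb P_F(\Omega_j)\ge1-\alpha-1/j-2^{-j}.$$

Finally, $Q\ge Q^{(j)}$, so monotonicity of expectiles gives $\xi_\tau(F)\ge\xi_\tau(F_j)$ for every $\tau$. By (B13), the interval $J_{n_j}$ misses $\xi_{\tau_{n_j}'}(F)$ on $\Omega_j$. Consequently

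$$\limsup_{j\to\infty}\mathbb P_F\big(\xi_{\tau_{n_j}'}(F)\in J_{n_j}\big)\le\alpha<1-\alpha,$$

which contradicts the assumed coverage at $F$. □
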